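# A PATTERN SEARCH FILTER METHOD THAT POLLS A THIN LAYER: A SHARP WIDTH FOR ONE ACTIVE CONSTRAINT AND AN OBSTRUCTION FOR TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pattern search filter method of Audet and Dennis polls around two incumbents and may converge to a point that is not a Karush-Kuhn-Tucker (KKT) point. This paper asks whether it is enough to poll the filter entries whose constraint violation is at most a constant $W$ times the mesh size. The directions are fixed, the functions are continuously differentiable and the starting point is feasible. For one active constraint with nonzero gradient, we give an explicit width above which the polled points can converge only to a KKT point. If the filter is emptied at each refinement, polling is complete and there is no SEARCH, then convergence need not be assumed. The width is sharp for coordinate directions in the plane. For two active constraints, no constant width is enough. In three variables, for every violation norm, every $W$ and almost every choice of first order data, a run without SEARCH or mesh coarsening stalls if it starts on a fine mesh, on the active edge and near the solution. The cause is the aggregation of the constraints. If the filter records each violation separately, then on strongly convex problems with Lipschitz gradients and independent active constraints, a large enough constant width locates the solution to within a multiple of the mesh size.

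**Key words.** Pattern search algorithm, filter algorithm, constraint violation function, derivative-free convergence analysis, constrained optimization, Kronecker's theorem.

**AMS subject classifications.** 90C30, 90C56, 65K05

## 1. Introduction.

We study the nonlinear program

$$(1.1)\qquad \min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad C(x)\le 0,$$

where $n\ge2$, and where $f$ and $C=(c_1,\dots,c_m)^T$ are continuously differentiable but their derivatives are unavailable.

Audet and Dennis [2] combined the generalized pattern search of Torczon [20] with the filter of Fletcher and Leyffer [10]. Their method stores the infeasible points that are undominated with respect to $f$ and an aggregate constraint violation $h$. It polls, in finitely many directions, around the best feasible point or the least infeasible one. They show that it can converge to a non-KKT point of a smooth problem with one constraint [2, Section 7.3]. They also record a suggestion of Paul Frank: poll around the next most feasible entry as well [2, Section 4.3]. Frank's aim was exploration, and the suggestion plays no part in the analysis.

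The published routes to KKT conditions that we know of use some other ingredient. Dennis, Price and Coope [8] keep a filter, but bend the directions using approximate constraint gradients. Mesh adaptive direct search [3] and the progressive barrier [4] use asymptotically dense directions; see [5] for a recent development. Direct multisearch [7] and its filter version [19] may poll any undominated point, but their stationarity results also assume dense directions. Finitely many directions suffice when an augmented Lagrangian or a penalty function replaces the filter [14, 15, 6]. The extension of [2] in [1] keeps both the filter and the finite set of directions, and its optimality conditions remain weaker than the KKT conditions.

Frank's suggestion raises a different question: *how far into the filter must one poll?* A poll step of size $\Delta$ changes the constraints by $O(\Delta)$. So we poll the *layer* of entries that have violation at most $W\Delta$ and a lower objective value than the feasible incumbent, and we ask which constants $W$ are enough. For a feasible starting point, the answer is as follows.

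- Suppose that one constraint is active at $\hat x$, with nonzero gradient. If $W$ exceeds an explicit number $\omega(\hat x)$ and the layers converge to $\hat x$, then $\hat x$ is a KKT point. In a restarted form of the method, $\hat x$ need only be a limit point of the feasible incumbents at mesh refinements (Theorem 3.3). For coordinate directions, $\omega$ is the sum of the two largest absolute partial derivatives of the constraint.
- This width is sharp for coordinate directions in the plane, when the constraint gradient has irrational slope (Theorem 6.1 and Section 7.1).
- Suppose that two constraints are active at a KKT point in $\mathbb R^3$. For any violation norm, any directions and almost all first order data, every constant $W$ fails. Without SEARCH or coarsening, a run started nearby on the active edge travels at most a multiple of its initial mesh size (Theorem 6.2).
- Suppose that the problem is strongly convex, with Lipschitz gradients and independent active constraints. Then a large constant $W$ gives an $O(\Delta)$ error, provided that the filter records the violations separately, or that it uses the Euclidean norm and at most one constraint is active (Theorem 4.1).

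Audet and Dennis compare violation norms by their smoothness [2, Sections 5.2 and 7.2]. The obstruction found here affects smooth and nonsmooth norms alike.

Several of our tools are borrowed. Exploring the neighbors of all undominated points is the principle of Pareto local search [16]. Filters with several violation measures are due to Gould, Leyffer and Toint [11]. Our positive result uses a walk with two step lengths inside an interval as long as their sum, which is familiar from the theorem of Fine and Wilf [9] and from digital straight lines [17]. Section 4 uses the quadratic penalty function and a variant of Rockafellar's augmented Lagrangian [18], but only as devices in a proof.

Section 2 describes the algorithm. Sections 3 and 4 contain the positive results. Section 5 develops the background for the negative results, which are proved in Section 6. Section 7 illustrates both on two quadratic programs and discusses what remains open.

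## 2. A filter algorithm that polls a layer.

### 2.1. Directions and filters.

Throughout, $\|\cdot\|$ is the Euclidean norm and $D\subset\mathbb Z^n\setminus\{0\}$ is a fixed finite positive spanning set. Put $d_{\max}=\max_{d\in D}\|d\|$. As usual [13], there is a $\kappa>0$ such that

$$(2.1)\qquad \min_{d\in D}v^Td\le-\kappa\|v\|\quad\text{for all }v\in\mathbb R^n.$$

The constraint violation function is $h(x)=\nu(C(x)_+)$, where $\nu$ is a norm on $\mathbb R^m$. After rescaling the constraints, we may assume that $\nu(e_i)=1$ for each coordinate vector. Thus $h=(c_i)_+$ wherever the other constraints hold.

We consider two kinds of filter.

- In the *aggregated filter*, which is that of [2], $y\preceq x$ means that $f(y)\le f(x)$ and $h(y)\le h(x)$. Squaring $h$ does not change this relation, so the squared Euclidean norm recommended in [2] is included.
- In the *separated filter*, $\nu$ is Euclidean, and $y\preceq x$ means that $f(y)\le f(x)$ and $C(y)_+\le C(x)_+$.

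In both cases, $y\preceq x$ implies $h(y)\le h(x)$. The two filters coincide when $m=1$.

At iteration $k$, the algorithm holds a feasible incumbent $x_k^F$, a finite set $\mathcal F_k$ of infeasible points and a mesh size $\Delta_k$. A feasible point $x$ is *filtered* if $f(x)\ge f(x_k^F)$. An infeasible point $x$ is *filtered* if $y\preceq x$ for some $y\in\mathcal F_k$.

### 2.2. Description of the algorithm.

DEFINITION 2.1. *The layer of width $W>0$ at iteration $k$ is*

$$\mathcal L_k=\{x_k^F\}\cup\{y\in\mathcal F_k:\ h(y)\le W\Delta_k,\ f(y)<f(x_k^F)\}.$$

*Its elements are called members.*

> **A pattern search filter algorithm of width $W$**
>
> - INITIALIZATION: Choose a feasible $x_0$ and $\Delta_0>0$. Set $x_0^F=x_0$, $\mathcal F_0=\emptyset$ and $k=0$.
> - SEARCH (optional): Evaluate $f$ and $C$ at finitely many mesh points, which lie in $x_0+\Delta_k\mathbb Z^n$.
> - POLL: Evaluate $f$ and $C$ at the points $y+\Delta_kd$, for $y\in\mathcal L_k$ and $d\in D$, in any order. The step may stop once an unfiltered point has been found.
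> - UPDATE: If an unfiltered point was found, update the feasible incumbent, add the unfiltered infeasible points to the filter, discard dominated entries, and set $\Delta_{k+1}=\Delta_k$. Otherwise, call the iteration *saturated*, set $\Delta_{k+1}=\Delta_k/2$, and either keep the filter or empty it. Increase $k$ and return to the SEARCH.

FIG. 2.1. *Polling a layer of the filter.*

If the filter is aggregated and never emptied, this is an instance of the algorithm of [2] with an inactive cutoff $h_{max}$. The polls around infeasible members then count as part of its SEARCH.

We say that the algorithm is *restarted* if the filter is emptied after every saturated iteration, the POLL is always completed and the SEARCH is empty.

### 2.3. Saturated iterations.

As in [2], we assume in Sections 3 and 4 that the trial points lie in a compact set. Only finitely many points are then available for each mesh size, and none can be found unfiltered twice at that size. Hence there are infinitely many saturated iterations, and $\Delta_k\to0$.

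For a given mesh size $\Delta$, we say that a set $Y'$ *covers* a set $Y$ if the following holds: whenever $y\in Y$, $d\in D$ and $h(y+\Delta d)\le W\Delta$, some $y'\in Y'$ satisfies $y'\preceq y+\Delta d$.

LEMMA 2.2. *Take $\Delta=\Delta_k$. If iteration $k$ is saturated, then $\mathcal L_k$ covers itself. If it is not saturated and its POLL is completed, then $\mathcal L_{k+1}$ covers $\mathcal L_k$.*

*Proof.* Let $k'=k$ in the first case and $k'=k+1$ in the second. Let $t$ be a poll point with $h(t)\le W\Delta$. It is filtered at iteration $k'$. If $f(t)\ge f(x_{k'}^F)$, then $x_{k'}^F\preceq t$. Otherwise $t$ is infeasible, and $y'\preceq t$ for some $y'\in\mathcal F_{k'}$. This entry belongs to $\mathcal L_{k'}$. ∎

## 3. Optimality conditions when one constraint is active.

DEFINITION 3.1. *A feasible point $\hat x$ is a simple boundary point if exactly one constraint $c$ is active there and $\nabla c(\hat x)\ne0$. Its critical width is*

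$$\omega(\hat x)=\max\{\nabla c(\hat x)^T(d-d'):\ d,d'\in D\text{ linearly independent}\}.$$

A layer wider than $\omega$ has room for a zigzag along the boundary. The filter may reject points of the zigzag, but the next lemma shows that the entries responsible can take their place.

LEMMA 3.2. *Let $\hat x$ be a simple boundary point that is not a KKT point, and let $W>\omega(\hat x)$. There are an integer $J$ and $\delta,\rho>0$ with the following property. Let $\Delta\le\rho$, and let $Y_0,\dots,Y_J$ be subsets of the ball $B(\hat x,\rho)$, each covering its predecessor. If $y_0\in Y_0$ is feasible, then $Y_J$ contains a feasible point $y_J$ with $f(y_J)\le f(y_0)-\delta\Delta$.*

*Proof.* Write $a(d)=\nabla c(\hat x)^Td$ and $g(d)=\nabla f(\hat x)^Td$. We first find $d_1,\dots,d_J\in D$ whose partial sums $s_j=\sum_{i\le j}a(d_i)$ and $\phi_j=\sum_{i\le j}g(d_i)$ satisfy

$$(3.1)\qquad 0\le s_j<W\ \text{ for }j<J,\qquad s_J<0,\qquad\phi_J<0.$$

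If some $d$ has $g(d)<0$ and $a(d)<0$, take that direction alone. If some $d$ has $g(d)<0$ and $a(d)=0$, repeat it sufficiently often and end with any direction on which $a$ is negative.

In the remaining case, $g(d)<0$ implies $a(d)>0$. Since $\nabla f(\hat x)\neq0$, the number

$$\lambda=\max\{-g(d)/a(d):\ d\in D,\ a(d)>0\}$$

is positive. Let $d^+$ attain it. The linear function $g+\lambda a$ vanishes at $d^+$ and is nonnegative at every $d\in D$ with $a(d)\ge0$. It is not identically zero, because $\hat x$ is not a KKT point. By (2.1), it is negative at some $d^-\in D$. Then $a(d^-)<0$ and $d^-$ is not parallel to $d^+$, so $a(d^+)-a(d^-)<W$.

Starting from $s_0=0$, take $d_{j+1}=d^-$ if $s_j+a(d^-)\ge0$, and $d_{j+1}=d^+$ otherwise. This keeps $s_j$ in $[0,a(d^+)-a(d^-))$ and uses $d^-$ infinitely often. The quantity $\phi_j+\lambda s_j$ is unchanged by $d^+$, and each use of $d^-$ lowers it by a fixed amount. Once it is below $\lambda a(d^-)$, append copies of $d^-$ until $s_j$ first becomes negative. At that final index, $s_J\ge a(d^-)$ and hence $\phi_J<0$. This proves (3.1).

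Choose $\varepsilon>0$ such that $s_j+J\varepsilon<W$ for $j<J$, $s_J+J\varepsilon<0$, and $\delta:=-\phi_J-J\varepsilon>0$. Choose $\rho$ so that, for $y\in B(\hat x,\rho)$, $\Delta\le\rho$ and $d\in D$, the other constraints hold at $y$ and $y+\Delta d$, and

$$c(y+\Delta d)\le c(y)+\Delta(a(d)+\varepsilon),\qquad f(y+\Delta d)\le f(y)+\Delta(g(d)+\varepsilon).$$

We claim that there are $y_j\in Y_j$ with

$$h(y_j)\le\Delta(s_j+j\varepsilon)_+,\qquad f(y_j)\le f(y_0)+\Delta(\phi_j+j\varepsilon).$$

This holds for $j=0$. If it holds for some $j<J$, then $c(y_j)\le\Delta(s_j+j\varepsilon)$ because $s_j\ge0$. So $t=y_j+\Delta d_{j+1}$ satisfies both inequalities with $j+1$ in place of $j$. In particular $h(t)\le W\Delta$, and the covering property gives $y_{j+1}\preceq t$. The case $j=J$ is the assertion. ∎

THEOREM 3.3. *Let $K$ be an infinite set of saturated iterations, and let $\hat x=\lim_{k\in K}x_k^F$ be a simple boundary point with $W>\omega(\hat x)$. For either filter, $\hat x$ is a KKT point of (1.1) if one of the following holds:*

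*(a) the layers converge to $\hat x$, that is, $\lim_{k\in K}\max_{y\in\mathcal L_k}\|y-\hat x\|=0$;*

*(b) the algorithm is restarted.*

*Proof.* Suppose that $\hat x$ is not a KKT point, and take $J,\delta,\rho$ from Lemma 3.2.

In case (a), Lemma 2.2 allows us to take $Y_0=\dots=Y_J=\mathcal L_k$ for large $k\in K$. We obtain a feasible member that is better than $x_k^F$, which is impossible.

In case (b), let $k\in K$ be so large that $\Delta=\Delta_k/2\le\rho$ and $\|x_k^F-\hat x\|\le\rho/2$. Put $Y_j=\mathcal L_{k+1+j}$ up to the next saturated iteration, and keep $Y_j$ constant from then on. By Lemma 2.2, each set covers its predecessor. Since $Y_0=\{x_k^F\}$ and the filter starts empty, $Y_j$ lies within $j\Delta d_{\max}$ of $x_k^F$.

Lemma 3.2 can therefore be applied $\lfloor\rho/(2J\Delta d_{\max})\rfloor$ times in succession. For large $k\in K$, some later feasible incumbent thus has value at most $f(x_k^F)-\delta\rho/(4Jd_{\max})$. But the incumbent values decrease to $f(\hat x)$, a contradiction. ∎

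COROLLARY 3.4. *Let $m=1$ and let the algorithm be restarted. Suppose that $\nabla c_1\ne0$ and $\omega<W$ at all zeros of $c_1$ in a compact set containing the trial points. Then every limit point of the feasible incumbents at saturated iterations is a KKT point.*

*Proof.* Theorem 3.3 handles the limit points at which $c_1=0$. If $c_1(\hat x)<0$, then the poll points around $x_k^F$ are eventually feasible along the subsequence, and none of them lowers $f$. Hence $\nabla f(\hat x)^Td\ge0$ for all $d\in D$, and (2.1) gives $\nabla f(\hat x)=0$. ∎

## 4. An error bound for convex problems.

For strongly convex problems, a larger constant width removes the need for conditions (a) and (b) of Theorem 3.3. It also handles several active constraints, provided that the filter keeps them apart.

THEOREM 4.1. *Let $f$ be strongly convex and let the $c_i$ be convex, all with locally Lipschitz gradients. Let $x^*$ be the solution of (1.1), and suppose that the gradients of the constraints active at $x^*$ are linearly independent. Assume either that the filter is separated, or that it is aggregated with the Euclidean norm and at most one constraint is active at $x^*$.*

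*There are constants $W_0$ and $\Gamma$, depending only on the problem, on $D$ and on an upper bound for $f(x_0)$, such that if $W\ge W_0$, then every sufficiently late saturated iteration satisfies*

$$\min_{y\in\mathcal L_k}\|y-x^*\|\le\Gamma\Delta_k .$$

*Along these iterations, the member with the least objective value converges to $x^*$. If at most one constraint is active, then also $f(x_k^F)\le f(x^*)+\Gamma\Delta_k$.*

*Proof.* Let $f^*=f(x^*)$, let $\mu$ be the modulus of strong convexity, let $I$ be the active set, and let $\lambda^*\ge0$ be the corresponding multiplier. The Lagrangian $\ell=f+\lambda^{*T}C_I$ satisfies

$$(4.1)\qquad \nabla\ell(x^*)=0,\qquad \ell(x)\ge f^*+\tfrac\mu2\|x-x^*\|^2.$$

All members lie in the compact set $\{f\le f(x_0)\}$. We will fix a large number $R$ and take $W_0=3\sqrt m\,R$. Consider a saturated iteration with $\Delta=\Delta_k$ small in terms of $R$ and $W$; in particular $R\Delta\le1$. The letters $M$ and $\sigma$ denote positive constants independent of $R$, $W$ and $\Delta$, and $M$ may grow from line to line.

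*Step 1: a coarse approximation.* The function $p=h^2/2$ is convex, and its gradient $\sum_i(c_i)_+\nabla c_i$ is locally Lipschitz. Linear independence provides a point $\bar x$ with $C(\bar x)<0$. By convexity,

$$\nabla p(y)^T(y-\bar x)\ge h(y)\min_i|c_i(\bar x)|,$$

so $\|\nabla p(y)\|\ge\sigma h(y)$ at all members.

Let $\tilde y$ minimize $P=f+p/(\sqrt R\,\Delta)$ among the members with $h\le R\Delta$. By Lemma 2.2,

$$(4.2)\qquad h(\tilde y+\Delta d)\le R\Delta\quad\Longrightarrow\quad P(\tilde y+\Delta d)\ge P(\tilde y).$$

If $h(\tilde y)\ge R\Delta/2$, then (2.1) gives a poll step that lowers $p$ by at least $(\kappa\sigma R/2-M)\Delta^2$ and raises $f$ by at most $M\Delta$. For large $R$, this contradicts (4.2). Hence $h(\tilde y)<R\Delta/2$, and for large $R$ the premise of (4.2) holds for every $d\in D$. Taylor's formula and (2.1) then give $\|\nabla P(\tilde y)\|\le M(\Delta+R^{-1/2})$. Since $P$ is convex and $P(x^*)=f^*$,

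$$f(\tilde y)\le P(\tilde y)\le f^*+M(\Delta+R^{-1/2}).$$

Fix a ball $U$ around $x^*$ on which the inactive constraints are negative and $\|C_I'(x)^Tu\|\ge\sigma\|u\|$ for all $u$. By (4.1), every member satisfies

$$(4.3)\qquad \tfrac\mu2\|y-x^*\|^2\le f(y)-f^*+\|\lambda^*\|W\Delta .$$

So there is an $\varepsilon>0$, independent of $R$ and $W$, such that for small $\Delta$ each member with $f\le f^*+\varepsilon$ lies in $U$ together with its poll points. We take $R$ so large that $f(\tilde y)\le f^*+\varepsilon$ for small $\Delta$.

*Step 2: an extremal member.* Let $B\subset\mathbb R^I$ be the closed ball of radius $R\Delta$ centered at $s^0=2R\Delta(1,\dots,1)^T$. Each $s\in B$ has components at least $R\Delta$ and norm at most $3\sqrt m\,R\Delta\le W\Delta$. Call $(y,s)$ *admissible* if $y\in\mathcal L_k$, $s\in B$ and $C_I(y)\le s$. For such a pair, (4.1) gives

$$G(y,s):=f(y)+\lambda^{*T}s-f^*\ \ge\ \tfrac\mu2\|y-x^*\|^2 .$$

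Let $(y,s)$ minimize

$$(4.4)\qquad \sqrt{G(y,s)}+\frac{\|s-s^0\|^2}{2\sqrt R\,\Delta}$$

over the admissible pairs. Since $(\tilde y,s)$ is admissible, $f(y)\le f(\tilde y)$. Hence $y$ and its poll points lie in $U$.

Put $r=\sqrt{G(y,s)}$ and $u=(s-s^0)/\Delta$. We show that $r$ is at most a constant multiple of $\Delta$, and we may assume that $r>0$.

For $d\in D$, let $t=y+\Delta d$ and $s'=s+C_I(t)-C_I(y)$. Since $\|u\|\Delta\le1$,

$$(4.5)\qquad \frac{\|s'-s^0\|^2-\|s-s^0\|^2}{2\Delta^2}\le u^TC_I'(y)d+M.$$

Suppose that $s'\in B$. Then $C_I(t)_+\le s'$, so $h(t)\le W\Delta$ and Lemma 2.2 gives a member $y'\preceq t$. The pair $(y',s')$ is admissible. This is immediate if the filter is separated or if $I$ is empty. If the filter is aggregated and $I=\{i\}$, it follows from $c_i(y')\le h(y')\le h(t)=c_i(t)_+$.

Moreover, $G(y',s')\le r^2+\ell(t)-\ell(y)$. Compare the two values of (4.4), using (4.5) and the inequality $\sqrt\alpha\le r+(\alpha-r^2)/(2r)$. After multiplication by $2r/\Delta$, we obtain

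$$(4.6)\qquad 0\le\nabla\ell(y)^Td+M\Delta+\frac{2r}{\sqrt R}\big(u^TC_I'(y)d+M\big)\qquad\text{whenever }s'\in B.$$

*Step 3: bounding $r$.* First suppose that $\|u\|\ge R/2$. Choose $d$ with $u^TC_I'(y)d\le-\kappa\sigma R/2$. For large $R$, the right side of (4.5) is at most $-\kappa\sigma R/4$, so $s'\in B$. Since $\|\nabla\ell(y)\|\le M\|y-x^*\|\le Mr$, inequality (4.6) yields $(\kappa\sigma\sqrt R/2-M)r\le M\Delta$. Thus $r\le\Delta$ for large $R$.

Now suppose that $\|u\|<R/2$. For large $R$, we then have $s'\in B$ for all $d$. Put

$$\lambda=\lambda^*+2ru/\sqrt R,\qquad e=\nabla f(y)+C_I'(y)^T\lambda .$$

From (4.6) and (2.1), $\|e\|\le M(\Delta+r/\sqrt R)$. The gradient of (4.4) with respect to $s$ is $\lambda/(2r)$, and $s$ is interior to $B$. Minimality subject to $s\ge C_I(y)$ therefore gives $\lambda\ge0$ and $\lambda^TC_I(y)=\lambda^Ts$.

The function $f+\lambda^TC_I$ is strongly convex with modulus $\mu$. It has gradient $e$ at $y$ and value $f^*$ at $x^*$. Hence $f(y)+\lambda^Ts\le f^*+\|e\|^2/(2\mu)$, and

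$$r^2\le\frac{\|e\|^2}{2\mu}-\frac{2r}{\sqrt R}u^Ts\le M\Delta^2+\frac MRr^2+3\sqrt m\,R^{3/2}r\Delta .$$

Fix $R$ large enough for all the requirements above and for $M/R\le1/2$. Then $r\le\Gamma_1\Delta$ in both cases, with $\Gamma_1$ independent of $W$ and $\Delta$.

*Step 4: conclusions.* We have $\|y-x^*\|\le\sqrt{2/\mu}\,\Gamma_1\Delta$ and $f(y)\le f^*+\Gamma_1^2\Delta^2$. By (4.3), the member with the least objective value converges to $x^*$.

If $I$ is empty, then $y$ is feasible, so $y=x_k^F$. If $I=\{i\}$, then $h(y)\le3R\Delta$. At any infeasible member with $f\le f^*+\varepsilon$, some poll step lowers $c_i$ by at least $\kappa\sigma\Delta/2$ and raises $f$ by at most $M\Delta$. Lemma 2.2 replaces the resulting point by a member that is at least as good in both $f$ and $h$. Starting from $y$, we reach $x_k^F$ in at most $\lceil6R/(\kappa\sigma)\rceil$ such steps, and for small $\Delta$ the objective stays below $f^*+\varepsilon$ throughout. This proves the last assertion. ∎

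## 5. Background for the negative results.

In Sections 5 and 6, the filter is aggregated and the SEARCH is empty. The polling order is arbitrary, polling may be opportunistic, and the filter may or may not be emptied at refinements. We work near a point $x^*$ with

$$(5.1)\qquad C(x^*)=0,\qquad A=C'(x^*),\qquad\nabla f(x^*)=-A^T\lambda,\qquad\lambda>0.$$

### 5.1. Chains of unfiltered points.

DEFINITION 5.1. *A $\Delta$-chain with $N$ steps is a sequence $y_0,\dots,y_N$ such that*

- *$y_{j+1}-y_j\in\Delta D$ and $h(y_j)\le W\Delta$ for $j<N$;*
- *$y_i\not\preceq y_j$ whenever $i<j$ and the two points are both feasible or both infeasible.*

The points of a chain are distinct, and consecutive points of a chain again form a chain.

Every member other than $x_0$ was accepted during a poll around an earlier member. Tracing these polls back to $x_0$ gives its *lineage*. The steps of a lineage that were taken with the same mesh size $\Delta$ form a $\Delta$-chain. Indeed, each point was unfiltered when it was accepted, and the set of filtered points only grows while $\Delta$ is fixed.

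### 5.2. Limit chains.

Consider $\Delta^r$-chains $(y_j^r)_j$ whose numbers of steps tend to infinity, with $\Delta^r\to0$ and $y_0^r\to x^*$. Pass to a diagonal subsequence along which, for each $j$, the integer vector $z_j=(y_j^r-y_0^r)/\Delta^r$ and the feasibility of $y_j^r$ are eventually independent of $r$. Call the index $j$ *feasible* or *infeasible* accordingly. We may also assume that $C(y_0^r)/\Delta^r\to q\in[-\infty,\infty)^m$.

By continuous differentiability,

$$\frac{C(y_j^r)}{\Delta^r}\to q_j:=q+Az_j,\qquad\frac{h(y_j^r)}{\Delta^r}\to h_j:=\nu((q_j)_+),\qquad\frac{f(y_j^r)-f(y_0^r)}{\Delta^r}\to\phi_j:=-\lambda^TAz_j .$$

We call the result a *limit chain*. It has the following properties.

(P1) The $z_j$ are distinct, $z_0=0$, $z_{j+1}-z_j\in D$ and $h_j\le W$.

(P2) If $j$ is feasible, then $q_j\le0$. If $j$ is infeasible, then $q_j$ has a nonnegative component.

(P3) If $i<j$ are feasible, then $\phi_j\le\phi_i$.

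(P4) If $i<j$ are infeasible and $h_i<h_j$, then $\phi_j\le\phi_i$.

### 5.3. Confinement.

DEFINITION 5.2. *The algorithm of width $W$ is confined near $x^*$ if there are $L,\eta>0$ such that, whenever $\|x_0-x^*\|\le\eta$ and $\Delta_0\le\eta$, every trial point $t$ satisfies*

$$\|t-x_0\|\le L\,(\Delta_0+\|C(x_0)\|).$$

PROPOSITION 5.3. *If $\{\phi_j\}$ is unbounded below in every limit chain, then the algorithm is confined near $x^*$.*

*Proof.* Let $\psi=-\lambda^TC$. There are $N_0$ and $\rho>0$ such that every $\Delta$-chain with $N_0$ steps, $\Delta\le\rho$ and $y_0\in B(x^*,\rho)$ contains a point with $\psi(y_j)\le\psi(y_0)-\Delta$. Otherwise, counterexamples with $N_0=r$ and $\rho=1/r$ would produce a limit chain with $\phi_j\ge-1$ for all $j$.

Take a $\Delta$-chain with $N$ steps and $\Delta\le\rho$, whose points lie in $B(x^*,\rho)$ except possibly the last. Cut it into pieces of at most $N_0$ steps, each lowering $\psi$ by at least $\Delta$, and a remainder of fewer than $N_0$ steps. There are at least $N/N_0-1$ pieces. So $\psi$ increases along the chain by at most $-N\Delta/N_0+M\Delta$, for a constant $M$.

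Now take a lineage, ending at a member $y$, whose earlier points lie in $B(x^*,\rho)$. Let $T$ be the sum of the mesh sizes over all its steps. The lineage has at most one chain for each mesh size $2^{-i}\Delta_0$, so

$$\psi(y)-\psi(x_0)\le-T/N_0+2M\Delta_0 .$$

Since $h(y)\le W\Delta_0$ and $\lambda>0$, the value $-\psi(y)$ is at most a constant times $\Delta_0$. Also $\psi(x_0)\le\|\lambda\|\|C(x_0)\|$. Therefore, for a constant $L'$,

$$\|y-x_0\|\le d_{\max}T\le L'(\Delta_0+\|C(x_0)\|).$$

If $\eta$ is small, this places $y$ in $B(x^*,\rho)$. By induction along lineages, the bound holds for all members. Every trial point is one poll step from a member, so we may take $L=L'+d_{\max}$. ∎

## 6. Widths that are not enough.

### 6.1. One constraint, below the critical width.

THEOREM 6.1. *Let $n=2$, $m=1$ and $D=\{\pm e_1,\pm e_2\}$, and let the SEARCH be empty. Suppose that (5.1) holds with $A=(a_1,a_2)$, where $a_1$ and $a_2$ are linearly independent over $\mathbb Q$. If $W<\omega(x^*)=|a_1|+|a_2|$, then the algorithm is confined near $x^*$.*

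*Proof.* By reflection, we may assume that $a_1,a_2>0$. Write $\omega=a_1+a_2$ and consider a limit chain. If $q=-\infty$, then all indices are feasible. By (P3), each step lowers $\phi_j$ by at least $\lambda\min(a_1,a_2)$, so $\phi_j\to-\infty$. By Proposition 5.3, it remains to rule out finite $q$.

Suppose that $q$ is finite. At infeasible indices, $q_j\in[0,W]$. Over the feasible indices, $q_j$ is nonpositive and, by (P3), nondecreasing. Hence $Az_j$ is bounded.

The map $z\mapsto(Az,(1,-1)z)$ is invertible and the $z_j$ are distinct, so the integers $n_j=(1,-1)z_j$ are unbounded. They start at zero and change by $\pm1$. They therefore include all positive integers or all negative integers. Now

$$q_j\equiv q+a_1n_j\pmod\omega ,$$

and $a_1/\omega$ is irrational, so the residues of the $q_j$ are dense in $[0,\omega)$. Residues in $(W,\omega)$ can come only from feasible indices. But the values $q_j$ at feasible indices form a finite or convergent sequence, whose residues cannot be dense in an interval. ∎

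### 6.2. Two constraints, any width.

With two active constraints in $\mathbb R^3$, the algorithm has to move along an edge. The next lemma shows that a lattice path along a generic edge produces constraint values that fill a planar region.

We use Kronecker's theorem [12, Chapter 23] in the following form: if the components of $v$ are linearly independent over $\mathbb Q$, then every half-line $\{\tau v:\tau\ge\tau_0\}$ is dense modulo $\mathbb Z^3$.

LEMMA 6.2. *Let the kernel of $A\in\mathbb R^{2\times3}$ be spanned by a unit vector $v$ whose components are linearly independent over $\mathbb Q$. Let $z_0,z_1,\dots$ be distinct integer vectors such that $z_{j+1}-z_j\in D$ and $\{Az_j\}$ is bounded. Then the set $\Lambda$ of limit points of $\{Az_j\}$ has nonempty interior.*

*Proof.* Put $\tau_j=v^Tz_j$. The vectors $z_j-\tau_jv$ are bounded and the $z_j$ are distinct, so $|\tau_j|\to\infty$. The increments of $\tau_j$ are at most $d_{\max}$ in absolute value. After changing the sign of $v$ if necessary, we thus have $\tau_j\to+\infty$.

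Let $\|w\|\le1$. Kronecker's theorem gives $t_r\to\infty$ and $\zeta_r\in\mathbb Z^3$ with $\zeta_r-t_rv\to w$, and hence $A\zeta_r\to Aw$. Choose $j_r\to\infty$ with $|\tau_{j_r}-t_r|\le d_{\max}$. For large $r$, the vector $\zeta_r-z_{j_r}$ lies in a finite set $E\subset\mathbb Z^3$ that does not depend on $w$. Passing to a subsequence, we get $Aw\in\Lambda+Ae$ for some $e\in E$.

Thus finitely many translates of the closed set $\Lambda$ cover the solid ellipse $\{Aw:\|w\|\le1\}$. One of them must have an interior point. ∎

THEOREM 6.3. *Let $n=3$ and $m=2$. Let the filter be aggregated with any norm $\nu$, and let the SEARCH be empty. Suppose that (5.1) holds and that*

*(i) the kernel of $A$ is spanned by a vector whose components are linearly independent over $\mathbb Q$;*

*(ii) no $d\in D$ is orthogonal to $\nabla f(x^*)$, $\nabla c_1(x^*)$ or $\nabla c_2(x^*)$;*

*(iii) the unit sphere of $\nu$ contains no segment orthogonal to $\lambda$.*

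*Then for every $W>0$, the algorithm is confined near $x^*$. For given $D$ and $\nu$, conditions (i)–(iii) hold for almost every $(A,\lambda)$.*

*Proof.* Conditions (i) and (ii) exclude countably many proper algebraic sets. Condition (iii) excludes countably many directions of $\lambda$, since a convex curve has at most countably many maximal segments. This proves the last statement.

Suppose that $\{\phi_j\}$ is bounded below in some limit chain. By Proposition 5.3, it is enough to derive a contradiction. Let $\delta>0$ and $b$ be the least and the greatest of the numbers $|\lambda^TAd|$, $|(Ad)_1|$ and $|(Ad)_2|$, for $d\in D$.

*The sequence $\{\phi_j\}$ is bounded above.* By (P3), it is nonincreasing over the feasible indices, and it drops by at least $\delta$ whenever two consecutive indices are feasible. So this happens only finitely often, and in particular there are infeasible indices.

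Let $h_*$ be the infimum of $h_j$ over the infeasible indices, and fix an infeasible $i$ with $h_i<h_*+\delta$. By (P4), $\phi_j\le\phi_i$ for every infeasible $j>i$ with $h_j\ge h_*+\delta$. Each $j>i$ falls into one of three cases.

- One of $j$ and $j+1$ is feasible.
- Both components of $q_j$ are at least $-b$. Then $q$ is finite, and by (P1) the vector $Az_j$ lies in a fixed bounded set.
- Both $j$ and $j+1$ are infeasible, and one component of $q_j$ is less than $-b$. That component is negative at both indices. By (P2), the other component equals $h_j$ at $j$ and $h_{j+1}$ at $j+1$. These values differ by at least $\delta$, so one of them is at least $h_*+\delta$.

In each case, $\phi_j$ or $\phi_{j+1}$ is below a fixed constant. The claim follows because $|\phi_{j+1}-\phi_j|\le b$.

*The sequence $\{Az_j\}$ is bounded.* At an infeasible index, some component of $q_j$ is nonnegative, and (P1) bounds it above. This bounds the same component of $Az_j$. Since $\lambda^TAz_j$ is bounded and $\lambda>0$, the other component is bounded too. All but finitely many feasible indices are followed by an infeasible one, so the whole sequence is bounded.

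*Some point of the chain is filtered by an earlier one.* By Lemma 6.2, the limit points of $\{Az_j\}$ contain an open disc $O$. Shrink $O$ so that each component of $q+w$ has a constant nonzero sign for $w\in O$. For any $w',w''\in O$, there are indices $j'<j''$ with $Az_{j'}$ and $Az_{j''}$ arbitrarily close to $w'$ and $w''$.

If both signs are negative, then these indices are feasible by (P2). Choosing $\lambda^Tw'>\lambda^Tw''$ gives $\phi_{j'}<\phi_{j''}$, contrary to (P3).

Otherwise, these indices are infeasible. Take a segment in $O$ orthogonal to $\lambda$. The function $w\mapsto\nu((q+w)_+)$ is not constant on it. This follows from (iii) if both signs are positive, and from $\lambda>0$ if only one is. Choose $w'$ and $w''$ on the segment so that the function is smaller at $w'$, and then move $w'$ slightly in the direction $\lambda$. We obtain $h_{j'}<h_{j''}$ and $\phi_{j'}<\phi_{j''}$, contrary to (P4). ∎

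## 7. Illustration of the results.

Both examples have the form

$$(7.1)\qquad\min_x\ \tfrac12\|x\|^2-\lambda^TAx\quad\text{s.t.}\quad Ax\le0,$$

where $A$ has full row rank and $\lambda>0$. The origin is the only KKT point, and it satisfies (5.1). We use coordinate directions and no SEARCH.

### 7.1. The critical width.

Take $A=(1,\sqrt2)$ and $\lambda=1$, so that $\omega=1+\sqrt2$ on the whole boundary.

If $W>1+\sqrt2$, then Corollary 3.4 shows that the feasible incumbents of the restarted algorithm converge to the solution, from every feasible $x_0$ and every $\Delta_0$.

If $W<1+\sqrt2$, take $L$ and $\eta$ from Theorem 6.1. Choose $x_0$ and $\Delta_0\le\eta$ with

$$Ax_0=0,\qquad 0<\|x_0\|\le\min(\eta,1),\qquad L\Delta_0\le\|x_0\|/2 .$$

Whether or not the algorithm is restarted, its trial points stay in the disc $B(x_0,\|x_0\|/2)$, which contains no KKT point.

The layers even converge. Let $F=\lim_kf(x_k^F)$ and consider the saturated iterations. Since $\nabla f\ne0$ on the disc, some poll point around $x_k^F$ eventually has a lower objective value, and it must be infeasible. So $|Ay|=O(\Delta_k)$ for all members $y$. The descent to feasibility in Step 4 of the proof of Theorem 4.1 gives $0\le f(x_k^F)-f(y)=O(\Delta_k)$. Every limit of members therefore lies in the disc and satisfies $Ax=0$ and $\|x\|^2/2=F$, and there is only one such point. Hence $\omega$ cannot be lowered in either part of Theorem 3.3.

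### 7.2. The cost of aggregation.

Take

$$A=\begin{bmatrix}2\sqrt2+\sqrt3&-2&-1\\ \sqrt2+2\sqrt3&-1&-2\end{bmatrix},\qquad\lambda=\begin{bmatrix}1\\2\end{bmatrix}.$$

The kernel of $A$ is spanned by $v=(1,\sqrt2,\sqrt3)^T$, and the hypotheses of Theorem 6.3 hold for every $\ell_p$ norm with $1\le p\le\infty$.

Fix any $W$. For small $\tau>0$, and for $\Delta_0$ small relative to $\tau$, the algorithm with the aggregated filter started at $x_0=\tau v$ never comes within $\|x_0\|/2$ of the solution. It also stays away from the solution for all nearby feasible starting points. In contrast, when $W\ge W_0$, Theorem 4.1 shows that the separated filter locates the solution from the same starting data.

For any other norm and any other $D$, almost every choice of $A$ and $\lambda$ in (7.1) gives the same behavior. With coordinate directions, the example extends to all $n>3$ by appending zero columns to $A$ and starting the new variables at zero. The additional poll points are then always filtered.

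### 7.3. Discussion.

The two behaviors come from the first order geometry at a solution. With one active constraint and a positive multiplier, every increase in violation buys a proportional decrease in $f$. The layer then leaves room for a walk along the boundary. With two active constraints, a long walk along a generic edge produces constraint values that fill a planar region. In such a region some points are better than others in both $f$ and $h$, so the filter blocks the walk with its own earlier points. By condition (iii), a norm can escape this argument only if it has a flat face aligned with the unknown multiplier vector.

The results have limits. They concern the width of the layer and give no bound on the number of its members or of function evaluations. We have not decided the borderline case $W=\omega$, or whether the convergence assumption in Theorem 3.3(a) can be dropped when there is no SEARCH. The negative results assume that the SEARCH is empty and that the mesh is never coarsened. Finally, the generic statement in Theorem 6.3 is proved only in three variables. In higher dimensions a lattice path has more freedom to choose its constraint values, and the proof of Lemma 6.2 does not carry over.
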